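\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ba}{{\bm\alpha}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Generalization Bounds for the Generalized Tensor Trace Norm\\ via Covariance Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Tensor Trace Norm (GTTN) regularizes a multi-task model by a weighted sum of the trace norms of all flattenings of its parameter tensor. Its known generalization bound uses one flattening at a time and needs a condition on the covariance of every flattening of the data. In this paper, we remove both restrictions. For bounded data whose ordinary covariance is at most $I/k$, we determine the worst-case Rademacher complexity of the GTTN for all weights and all tensor shapes. The result is exact up to a constant depending on the order of the tensor, with an additional polylogarithmic factor only at small sample sizes. The worst case is a uniform distribution on a box of about $k$ coordinates, and the upper bound comes from splitting an arbitrary covariance matrix among the flattenings. As a consequence, a combination of flattenings can have polynomially smaller complexity than each of its components, and the GTTN can have polynomially smaller complexity than the Tucker and Tensor-Train trace norms.
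\end{abstract}

\section{Introduction}

Low-rank regularization is a standard way to share information among learning tasks. When the inputs are vectors, the parameters form a matrix, and the statistical effect of its trace norm is described by \citet{mp13}. When the inputs are tensors, the parameters can be flattened to a matrix in many ways, and an overlapped tensor trace norm adds up the trace norms of several flattenings. The Tucker, Tensor-Train (TT), and Last Axis Flattening (LAF) trace norms are of this kind \citep{yh17}. \citet{zzw20} introduced the GTTN, which contains all of them by giving a weight to every flattening, and their main theorem is a generalization bound for it.

This bound has two limitations. Firstly, like the earlier bounds for the Tucker trace norm \citep{wst14,wts16}, it is a minimum of bounds for individual flattenings, so it cannot show any benefit of combining them. Secondly, it requires the covariance of every flattening of a data point to be small. For data of unit length, this condition can only hold at a level set by the shortest axis, however high the dimension of the data is.

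In this paper, we overcome both limitations. We define a quantity $\Gamma_\ba$ from the flattening ranks of boxes of volume $k$. For $m$ tasks with $n$ samples each, a $\rho$-Lipschitz loss, and a GTTN ball of radius $\gamma$, we prove a generalization bound of order $\rho\gamma/(\sqrt{mn}\,\Gamma_\ba)$ whenever the data covariance is at most $I/k$ (Theorem~\ref{thm:upper}). We prove corresponding lower bounds for the Rademacher complexity, the generalization gap, and the minimax excess risk (Theorem~\ref{thm:lower}). We also sharpen the bound of \citet{zzw20} under their own, stronger assumption (Theorem~\ref{thm:strong}). For five-way parameter tensors with feature axes of length $b$ and $k=b^2$, the resulting rates are proportional to $1$ for any single flattening, $b^{-1/4}$ for the Tucker and TT trace norms, and $b^{-1/3}$ for the GTTN. In this example, selecting one flattening as in earlier proofs gives no decay in $b$.

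\section{Existing Generalization Bounds}

We work in the linear setting of \citet{zzw20}. Let $p\ge3$, $q=p-1$, and $[q]=\{1,\ldots,q\}$. A data point $x\in\mathbb{R}^{d_1\times\cdots\times d_q}$ is also viewed as a vector of length $d=\prod_id_i$. The parameter tensor is $\W\in\mathbb{R}^{d_1\times\cdots\times d_q\times m}$, and task $i$ predicts $\langle\W_i,x\rangle$ with the $i$th slice along the last axis.

Let $\cS$ be the family of nonempty subsets of $[q]$, including $[q]$, and let $\neg s=[q]\setminus s$. The flattening $\W_{\{s\}}$ has the axes in $s$ as rows and all other axes as columns, and $x_{\{s\}}$ is defined in the same way. Up to transposition, $\cS$ lists each flattening of $\W$ once. For weights $\alpha_s\ge0$ with sum one, the GTTN is
\[
\|\W\|_\ba=\sum_{s\in\cS}\alpha_s\|\W_{\{s\}}\|_* .
\]
We write $\|\cdot\|_\ba^\star$ for its dual norm and $\|\cdot\|$ for the spectral or Euclidean norm. We put $\ell=\ln(emd)$ and $\log=\log_2$. The letter $C$ denotes absolute constants, while $C_p$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $p$.

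Task $i$ has $n$ samples $(x^i_j,y^i_j)$ from its own distribution, and all samples are independent. The loss takes values in $[0,1]$ and is $\rho$-Lipschitz in the prediction. Let $L$ and $\hat L$ be the expected and empirical losses averaged over tasks, and let $\hat\W$ minimize $\hat L$ subject to $\|\W\|_\ba\le\gamma$. With independent uniform signs $\epsilon^i_j$, define
\[
\M=\sum_{i=1}^m\sum_{j=1}^n\epsilon^i_j\,x^i_j\otimes e_i,\qquad
\Rad_\ba=\E\|\M\|_\ba^\star,\qquad
\Phi=\sup_{\|\W\|_\ba\le\gamma}\big(L(\W)-\hat L(\W)\big).
\]
The Rademacher complexity of the class is $\gamma\Rad_\ba/(mn)$. Symmetrization, contraction, and McDiarmid's inequality \citep{lt91,bm02} give
\begin{equation}\label{eq:standard}
\E\Phi\le\frac{2\rho\gamma}{mn}\Rad_\ba,\qquad
\Pr\bigg(\Phi>\E\Phi+\sqrt{\frac{\ln(1/\delta)}{2mn}}\bigg)\le\delta .
\end{equation}
The expected excess risk $\E L(\hat\W)-\min_{\|\W\|_\ba\le\gamma}L(\W)$ is also at most $\E\Phi$. So the problem is to estimate $\Rad_\ba$. We consider two assumptions, each imposed on every task.
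\begin{itemize}
\item[(A)] $\|x\|\le1$ and $\E[xx^T]\preceq I/k$, where $1\le k\le d$.
\item[(B)] $\|x\|\le1$ and $\E[x_{\{s\}}x_{\{s\}}^T]\preceq I/k$ for every $s\in\cS$, where $k\ge1$.
\end{itemize}
Assumption (A) keeps only the case $s=[q]$ of (B).

\subsection{LAF Trace Norm}

The LAF trace norm has $\alpha_{[q]}=1$ and is a matrix trace norm. Under (A), the excess risk bound of \citet{mp13} has a complexity term of order
$\frac{\rho\gamma}{\sqrt{mn}}\big(k^{-1/2}+\sqrt{\ln(emn)/m}\big)$. Their bound is independent of $d$ and needs only the task-averaged covariance. It does not involve the tensor structure of the data.

\subsection{Tucker Trace Norm}

The Tucker trace norm puts equal weights on $\{1\},\ldots,\{q\},[q]$, whereas the TT trace norm uses $[1],\ldots,[q]$. Excess risk bounds for the former were given by \citet{wst14} for multilinear multi-task learning and by \citet{wts16} for standard Gaussian inputs. Both control the dual norm by the best single flattening. For exact recovery from standard Gaussian measurements, \citet{mhwg14} and \citet{ojfeh15} showed that a sum of norms is essentially no better than its best component.

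\subsection{GTTN}

\citet{zzw20} work under (B), with $k=d/\kappa$ in their notation. Their argument applies the matrix Bernstein inequality to the right-hand side of
\begin{equation}\label{eq:single}
\Rad_\ba\le\min_{s\in\cS}\alpha_s^{-1}\,\E\|\M_{\{s\}}\| .
\end{equation}
With $d_{\min}=\min_id_i$, this argument yields
\begin{equation}\label{eq:old}
\Rad_\ba\le C\min_{s\in\cS}\frac{\sigma_s\sqrt\ell+\ell}{\alpha_s},\qquad
\sigma_s^2=\begin{cases}mn/k,&s\ne[q],\\ \max\{m,\min(k,d_{\min})\}\,n/k,&s=[q].\end{cases}
\end{equation}

The bound printed in their Theorem 4 differs from (\ref{eq:old}), mainly because it has a variance in place of a standard deviation and an extra factor $1/n$. Up to constants it reads
\[
L(\hat\W)-\hat L(\hat\W)\le\frac{C\rho\gamma}{mn}\min_s\frac1{\alpha_s}\Big(\frac{m\sqrt\ell}{nk}+\frac\ell n\Big)+\sqrt{\frac2m\ln\frac1\delta},
\]
and it cannot hold in this form. Fix $d_1,\ldots,d_q$ and $\ba$, and take $k=\rho=1$, $m=n^2$, $\gamma=\sqrt m$, and $\delta=1/n$. The printed bound would make the expected gap $O(\sqrt{\ln n}/n)$. But (A) and (B) coincide for $k=1$, and Theorem~\ref{thm:lower}(b) below gives an expected gap $\gtrsim n^{-1/2}$. We therefore compare our results with (\ref{eq:old}).

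\section{Sharp Generalization Bounds}

This section explains what the existing argument loses, introduces the quantity that replaces it, and states the splitting theorem and the resulting bounds. Proofs are in the appendix.

\subsection{Analysis on Existing Bounds}

There are two sources of loss in (\ref{eq:old}).
\begin{enumerate}
\item Taking the trace in (B) for a single axis gives $\E\|x\|^2\le d_{\min}/k$. So unit vectors satisfy (B) only for $k\le d_{\min}$, while isotropic unit vectors satisfy (A) with $k=d$.
\item Under (A), a distribution may be a mixture of components, each of which is bad for a different flattening. Then every term in (\ref{eq:single}) is large, although each component is handled well by some flattening.
\end{enumerate}
The second point suggests sending different parts of the data to different flattenings. The difficulty is that a general covariance matrix has no given components, and its eigenvectors need not be compatible with any of the axes.

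\subsection{Ranks of Boxes}

A \emph{box of volume $k$} is a real vector $\bk=(k_1,\ldots,k_q)$ with $1\le k_i\le d_i$ and $\prod_ik_i=k$. We write $\mathcal{B}_k$ for the set of such boxes and $k_u=\prod_{i\in u}k_i$, with $k_\emptyset=1$. For $N>0$ define
\begin{equation}\label{eq:gamma}
R_s(\bk)=\min\{k_s,\;mk_{\neg s}\},\qquad
\Gamma_\ba(N)=\min_{\bk\in\mathcal{B}_k}\sum_{s\in\cS}\alpha_s\sqrt{\min\{R_s(\bk),N\}} .
\end{equation}
For integer sides, $R_s(\bk)$ is the largest possible rank of the $s$-flattening of a $k_1\times\cdots\times k_q\times m$ tensor. The cap $N$ will reflect the total sample size. Since $1\le R_s(\bk)\le\min\{k,\sqrt{mk}\}$, the cap has no effect once $N\ge\min\{k,\sqrt{mk}\}$.

When $k=d$ there is only one box, so $\Gamma_\ba$ is linear in $\ba$ and is maximized by a single flattening. This parallels the Gaussian results above. When $k<d$, it is a concave function of $\ba$ and can be much larger inside the simplex than at any vertex.

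\subsection{Covariance Splitting}

For a $d\times d$ matrix and $u\subseteq[q]$, let $\tr_u$ be the partial trace over the axes in $u$. Thus
\[
x_{\{s\}}x_{\{s\}}^T=\tr_{\neg s}(xx^T),\qquad x_{\{s\}}^Tx_{\{s\}}=\tr_s(xx^T).
\]
The next theorem says that a family of flattenings that handles all boxes also handles all covariance matrices. Put $r_*=\lceil\ln(e\ell)\rceil$ and $\mu_r=(r+1)^{2^q+q}$.

\begin{theorem}\label{thm:split}
Let $1\le k\le d$, $\cS_0\subseteq\cS$, and $g_s>0$ for $s\in\cS_0$. Suppose that
\begin{equation}\label{eq:cover}
\text{every }\bk\in\mathcal{B}_k\text{ has some }s\in\cS_0\text{ with }R_s(\bk)\ge g_s .
\end{equation}
Let $0\preceq\Sigma\preceq I/k$ and $\tr\Sigma\le1$. Then there are real matrices $A_{s,r}$, for $s\in\cS_0$ and $0\le r\le r_*$, which sum to $I$ and have the following properties. With $\Sigma_{s,r}=A_{s,r}\Sigma A_{s,r}^T$ and $\varepsilon_{s,r}=2^{-r}/g_s$,
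\begin{gather*}
\|A_{s,r}\|^2\lesssim\mu_r^2\ell,\qquad
\tr\Sigma_{s,r}\lesssim\mu_r^2,\qquad
\|\Sigma_{s,r}\|\lesssim\mu_r^2m\varepsilon_{s,r}^2,\\
\|\tr_{\neg s}\Sigma_{s,r}\|\lesssim\mu_r^2\varepsilon_{s,r},\qquad
\|\tr_s\Sigma_{s,r}\|\lesssim\mu_r^2m\varepsilon_{s,r}.
\end{gather*}
\end{theorem}

For diagonal $\Sigma$, a splitting of this kind is obtained by partitioning the coordinates according to conditional probabilities. This idea appears in the uniform partitions of \citet{anstv07} and, without logarithmic losses, in the query evaluation algorithm of \citet{kns25}. For general $\Sigma$ the conditional matrices do not commute. This is a real obstacle: the related conjecture of \citet{df13} on smoothing all partial traces simultaneously is false \citep{c26}.

Our proof multiplies complex powers of the conditional matrices, a device familiar from trace inequalities \citep{sbt17}. It then groups the Fourier coefficients of the product so that the $r$th group costs a polynomial in $r$ and gains $2^{-r}$. This grouping keeps logarithms out of the leading term of the bound.

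\subsection{Generalization Bound}

Our main result is the following theorem.

\begin{theorem}\label{thm:upper}
Under {\rm(A)}, $\Rad_\ba\lesssim\sqrt{mn}/\Gamma_\ba(mn/\ell^6)$. Consequently, for $\delta\in(0,1)$, with probability at least $1-\delta$, every $\W$ with $\|\W\|_\ba\le\gamma$ satisfies
\begin{equation}\label{eq:main}
L(\W)\le\hat L(\W)+\frac{C_p\,\rho\gamma}{\sqrt{mn}\;\Gamma_\ba(mn/\ell^6)}+\sqrt{\frac{\ln(1/\delta)}{2mn}} .
\end{equation}
The middle term also bounds the expected generalization gap and the expected excess risk of $\hat\W$.
\end{theorem}

The same quantity gives lower bounds.

\begin{theorem}\label{thm:lower}
Fix any $d_1,\ldots,d_q,m,n,\ba$, any $k\in[1,d]$, and $\rho,\gamma>0$. Let
\[
\Psi=\min\bigg\{\frac{\rho\gamma}{\sqrt{mn}\,\Gamma_\ba(mn)},\ \sqrt{\frac kn},\ 1\bigg\}.
\]
There are an input distribution satisfying {\rm(A)}, common to all tasks, and a $\rho$-Lipschitz loss with values in $[0,1]$ such that:
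\begin{enumerate}
\item[(a)] $\Rad_\ba\gtrsim\sqrt{mn}/\Gamma_\ba(mn)$;
\item[(b)] for some distribution of binary labels, $\E[L(\hat\W)-\hat L(\hat\W)]\gtrsim\Psi$;
\item[(c)] if $n\ge k$, then every learning algorithm, for some distributions of binary labels, has expected excess risk $\gtrsim\Psi$ relative to the ball $\|\W\|_\ba\le\gamma$.
\end{enumerate}
\end{theorem}

Together, the two theorems show that for $mn\ge\ell^6\min\{k,\sqrt{mk}\}$,
\begin{equation}\label{eq:sharp}
\sup_{\text{(A)}}\Rad_\ba\ \asymp\
\frac{\sqrt{mn}}{\displaystyle\min_{\bk\in\mathcal{B}_k}\sum_{s\in\cS}\alpha_s\sqrt{\min\{k_s,mk_{\neg s}\}}} .
\end{equation}
For smaller samples the upper and lower bounds on $\Rad_\ba$ differ by a factor of at most $C_p\ell^3$. Whenever (\ref{eq:sharp}) applies and the first term of $\Psi$ is the smallest, the complexity term in (\ref{eq:main}) is optimal up to $C_p$. If in addition $n\ge k$, it is the minimax excess risk in the worst case over losses.

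Under the stronger assumption (B), no splitting is needed, and (\ref{eq:old}) can be improved directly.

\begin{theorem}\label{thm:strong}
Under {\rm(B)}, with $\sigma_s$ as in (\ref{eq:old}),
\[
\Rad_\ba\le C\Big(\sum_{s\in\cS}\frac{\alpha_s}{b_s}\Big)^{-1},\qquad
b_s=\min\Big\{\sigma_s\sqrt\ell+\ell,\ \ \sigma_s+\ell^{3/2}\sqrt{n/k}+\ell^2\Big\}.
\]
If $n\ge k$ and $m\ge\ell^4$, then the supremum of $\Rad_\ba$ under {\rm(B)} equals $(\sum_s\alpha_s/\sigma_s)^{-1}$ up to absolute constants.
\end{theorem}

This bound implies (\ref{eq:old}) for all parameters. In the last regime it removes the factor $\sqrt\ell$, and for equal weights it also saves a factor of order $2^p$.

\section{Consequences}

We now evaluate (\ref{eq:sharp}) for the commonly used norms and discuss data-dependent weights.

\subsection{Comparison among Tensor Trace Norms}

All the norms $\|\cdot\|_\ba$ agree on rank-one tensors, so they are on a common scale. The comparison below concerns the complexity of their balls of a given radius and does not account for approximation error.

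\begin{corollary}\label{cor:compare}
{\rm(a)} Let $p=5$, $d_1=\cdots=d_4=b$, $k=b^2$, and $n\ge b\ell^6$. Up to constants depending only on $m$, the supremum of $\Rad_\ba$ under {\rm(A)} is as follows.
\begin{center}\upshape
\begin{tabular}{cccc}
\toprule
Any single flattening & Tucker & TT & GTTN with equal weights\\
\midrule
$\sqrt n$ & $\sqrt n\,b^{-1/4}$ & $\sqrt n\,b^{-1/4}$ & $\sqrt n\,b^{-1/3}$\\
\bottomrule
\end{tabular}
\end{center}
Moreover, one distribution satisfying {\rm(A)} has $\E\|\M_{\{s\}}\|\gtrsim\sqrt n$ for all $s\in\cS$.

{\rm(b)} Let $p$ be arbitrary, $d_{\max}=\max_id_i$, $md_{\max}\le k\le\sqrt d$, and $mn\ge\ell^6\sqrt{mk}$. Then the supremum is $\gtrsim\sqrt n$ for every single flattening and $\lesssim\sqrt n\,(md_{\max}/k)^{1/4}$ for the GTTN with equal weights.
\end{corollary}

By the last statement of (a), inequality (\ref{eq:single}) can lose a factor $b^{1/3}$ even if its right-hand side is computed exactly. So Theorem~\ref{thm:upper} cannot be obtained by inserting a better matrix concentration inequality into the earlier proofs.

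\subsection{Analysis on Learned Weights}

\citet{zzw20} learn $\ba$ from the data but keep it fixed in their bound. Our bound extends to learned weights at a small cost.

\begin{corollary}\label{cor:learned}
Under {\rm(A)}, with probability at least $1-\delta$, inequality (\ref{eq:main}) holds simultaneously for all $\ba$ and all $\W$ with $\|\W\|_\ba\le\gamma$, after $\ln(1/\delta)$ is replaced by $\ln(1/\delta)+C_p\ln\ln(3k)$.
\end{corollary}

As they observe, minimizing the regularizer exactly over $\ba$ gives $\min_s\|\W_{\{s\}}\|_*$. The corresponding class contains the ball of every single flattening. So in the setting of Corollary~\ref{cor:compare}, exact minimization gives up the worst-case gain, whereas weights bounded away from zero retain it.

\section{Conclusion}

We have shown that the worst-case complexity of the GTTN under a covariance bound is governed by the ranks of boxes. The resulting generalization bound needs a weaker assumption than the earlier one and shows a polynomial benefit from combining flattenings. Like the earlier bound, it concerns linear predictors. The constant $C_p$ from our proof is large and grows rapidly with $p$. Its true size, the logarithmic factors at small sample sizes, and the minimax excess risk outside the range described after (\ref{eq:sharp}) are not determined here.

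\section*{Appendix}

\subsection*{Proof for Theorem \ref{thm:split}}

We first treat orthogonal projections in two lemmas. For a complex $d\times d$ matrix $T$ and $u\subseteq[q]$, put
\[
\|T\|_u=\|\tr_u(TT^*)\|^{1/2}.
\]
This is the spectral norm of $T$ after the row axes in $u$ are moved to the columns, so it is a norm. It satisfies $\|T\|_\emptyset=\|T\|$ and $\|TB\|_u\le\|T\|_u\|B\|$.

For $h\in\mathbb{Z}^q$ write $h(u)=\sum_{i\in u}h_i$. Given an integer $K\ge0$, let
\[
\Lambda=\{h\in\mathbb{Z}^q:\ h([q])=K,\ |h_i|\le\log(3^qd)\text{ for all }i\}.
\]
For $G\subseteq\Lambda$, let $\phi(G)$ be the infimum of the total variations of complex measures $\nu$ on $[0,2\pi)^q$ such that $\mathbf{1}_G(h)=\int e^{\mathrm{i}\langle\theta,h\rangle}d\nu(\theta)$ for all $h\in\Lambda$. By adding and convolving measures, $\phi$ is subadditive on disjoint unions and submultiplicative on intersections, and $\phi(\Lambda\setminus G)\le1+\phi(G)$. For any integer $a$ and any interval $\mathcal{I}$,
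\begin{equation}\label{eq:dirichlet}
\phi(\{h:h(u)=a\})\le1,\qquad \phi(\{h:h(u)\in\mathcal{I}\})\lesssim r_* .
\end{equation}
The first bound is Fourier inversion in one variable. The second is the logarithmic bound on the $L^1$ norm of the Dirichlet kernel, since $|h(u)|\lesssim\ell$ on $\Lambda$.

\begin{lemma}\label{lem:fourier}
Let $P$ be an orthogonal projection with $\rank P\le2^K\le2d$. There are real matrices $T_h$, $h\in\Lambda$, with sum $P$, such that $T_G=\sum_{h\in G}T_h$ satisfies the following for all $G\subseteq\Lambda$, $u\subseteq[q]$, $i\in[q]$, and $b\in\mathbb{R}$.
\begin{enumerate}
\item[(i)] If $h(u)\le b$ on $G$, then $\|T_G\|_u\lesssim\phi(G)2^{b/2}$. In particular, $\|T_G\|\lesssim\phi(G)$.
\item[(ii)] If $\max\{-h_i,h_i-\log d_i\}\ge b$ on $G$, then $\|T_G\|\lesssim\phi(G)2^{-b/2}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof}. \emph{Step 1: regularization.}
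Let $\Delta_i$ set to zero the entries of a matrix whose row and column indices differ on axis $i$. Let $\Theta_i(B)=\tr_{\{i\}}(B)\otimes I/d_i$, with the identity placed on axis $i$. These maps are commuting idempotents. They preserve positivity, the trace, and the identity matrix, and $\Delta_i\Theta_i=\Theta_i$. Define
\[
\omega_0=2^{-K}P+(1-2^{-K}\rank P)\frac Id,\qquad
\omega=\Big(\prod_{i=1}^q\frac{\mathrm{id}+\Delta_i+\Theta_i}3\Big)(\omega_0).
\]
We have $\tr\omega_0=1$ and $0\preceq\omega_0\preceq3\cdot2^{-K}I$. The expansion of the product contains both $\mathrm{id}$ and $\Theta_1\cdots\Theta_q$. Also $\Delta_i(\mathrm{id}+\Delta_i+\Theta_i)=2\Delta_i+\Theta_i$ and $\Theta_i(\mathrm{id}+\Delta_i+\Theta_i)=3\Theta_i$. Hence $\tr\omega=1$ and
\begin{equation}\label{eq:omega}
2^{-K}P\preceq3^q\omega,\qquad \frac I{3^qd}\preceq\omega\preceq3\cdot2^{-K}I,\qquad
\Delta_i\omega\preceq2\omega,\qquad\Theta_i\omega\preceq3\omega .
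\end{equation}

\emph{Step 2: conditional matrices.}
Call a matrix \emph{$i$-block} if it is fixed by $\Delta_{i+1},\ldots,\Delta_q$. Such a matrix $B$ is a direct sum of blocks $B(y)$, indexed by $y\in[d_{i+1}]\times\cdots\times[d_q]$, which act on the first $i$ axes. An $(i-1)$-block matrix is also $i$-block.

For $0\le i\le q$, let $\Omega_i=\Delta_{i+1}\cdots\Delta_q\omega$ and $\pi(y)=\tr\Omega_i(y)$, and let $Q_i$ be the $i$-block matrix with blocks $\Omega_i(y)/\pi(y)$. Then $Q_0=I$, $Q_q=\omega$, and $I/(3^qd)\preceq Q_i\preceq I$.

For $i\ge1$ and $a\in[d_i]$, let $J_a=I\otimes e_a^T$ select index $a$ on axis $i$, and put $\pi(a|y)=\pi(a,y)/\pi(y)$. Then
\begin{equation}\label{eq:cond}
J_aQ_i(y)J_a^T=\pi(a|y)\,Q_{i-1}(a,y),\qquad\sum_a\pi(a|y)=1 .
\end{equation}
Taking the trace of the diagonal block $(a,y)$ in $\Theta_i\omega\preceq3\omega$ gives $\pi(a|y)\ge1/(3d_i)$. From $\Delta_i\omega\preceq2\omega$ we get $\Delta_i\Omega_i\preceq2\Omega_i$, and hence $\Delta_iQ_i\preceq2Q_i$. With (\ref{eq:cond}), this shows
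\begin{equation}\label{eq:chain}
Q_{i-1}\preceq3d_i\,\Delta_iQ_i\preceq6d_i\,Q_i .
\end{equation}

\emph{Step 3: one factor for each axis.}
For $0\le i<q$, define $K_i=\lfloor-\log Q_i\rfloor$ by functional calculus and put $V_i=I$. Then $K_0=0$ and $Q_i\preceq2^{-K_i}\preceq2Q_i$. Put $K_q=K\cdot I$ and $V_q=P$. Each $K_i$ is $i$-block, has integer eigenvalues in $[0,\log(3^qd)]$, and commutes with $V_i$. Using (\ref{eq:omega}) for $i=q$, we have for all $i\in[q]$
\begin{equation}\label{eq:round}
V_i2^{-K_i}V_i\preceq3^qQ_i,\qquad Q_i\preceq3\cdot2^{-K_i}.
\end{equation}
For complex $z\ne0$ define the Laurent polynomial
\[
F_i(z)=z^{-K_{i-1}}V_i\,z^{K_i}=\sum_{t\in\mathbb{Z}}z^tE_{i,t},
\]
whose coefficients are real and $i$-block. On $i$-block matrices we use the norm
\[
|B|_i=\max_y\Big(\sum_{a\in[d_i]}\|J_aB(y)\|^2\Big)^{1/2}\ \ge\ \|B\| .
\]
We claim that
\begin{equation}\label{eq:circles}
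\|F_i(z)\|\le1\ \text{ if }|z|=1,\qquad
|F_i(z)|_i\le3^{q/2}\ \text{ if }|z|=2^{-1/2},\qquad
\|F_i(z)\|\le6\sqrt{d_i}\ \text{ if }|z|=2^{1/2}.
\end{equation}
The first bound holds because both powers of $z$ are unitary. For the second, write $F=F_i(z)$. By (\ref{eq:round}), $FF^*\preceq3^qz^{-K_{i-1}}Q_i(z^{-K_{i-1}})^*$. Since $K_{i-1}$ is $(i-1)$-block and commutes with $Q_{i-1}$, identity (\ref{eq:cond}) gives
\[
J_aF(y)F(y)^*J_a^T\preceq3^q\pi(a|y)\,2^{K_{i-1}(a,y)}Q_{i-1}(a,y)\preceq3^q\pi(a|y)I,
\]
and we sum the norms over $a$. For the third, (\ref{eq:chain}) and (\ref{eq:round}) give $2^{-K_{i-1}}\preceq2Q_{i-1}\preceq36d_i2^{-K_i}$. Therefore $F^*F=(z^{K_i})^*V_i2^{-K_{i-1}}V_iz^{K_i}\preceq36d_iI$.

Cauchy's estimate on the last two circles yields
\begin{equation}\label{eq:cauchy}
\|E_{i,t}\|\lesssim\min\{2^{t/2},\ 2^{(\log d_i-t)/2}\}.
\end{equation}

\emph{Step 4: products.}
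If $B_i$ is $i$-block for each $i\in[q]$, then
\begin{equation}\label{eq:product}
\|B_1\cdots B_q\|_u\le\prod_{i\in u}|B_i|_i\prod_{i\notin u}\|B_i\| .
\end{equation}
To see this, let $H_0=I$, $H_i=B_1\cdots B_i$, and $\tau_i=\max_y\|\tr_{u\cap[i]}(H_i(y)H_i(y)^*)\|$, so that $\tau_0=1$. Fix $y$ and abbreviate $X_a=H_{i-1}(a,y)$. Then $H_i(y)=(\bigoplus_aX_a)B_i(y)$. If $i\notin u$, the inequality $H_i(y)H_i(y)^*\preceq\|B_i\|^2\bigoplus_aX_aX_a^*$ gives $\tau_i\le\|B_i\|^2\tau_{i-1}$. If $i\in u$, then
\[
\tr_{\{i\}}\big(H_i(y)H_i(y)^*\big)=\sum_aX_aJ_aB_i(y)B_i(y)^*J_a^TX_a^*\preceq\sum_a\|J_aB_i(y)\|^2X_aX_a^*,
\]
which gives $\tau_i\le|B_i|_i^2\tau_{i-1}$. This proves (\ref{eq:product}).

\emph{Step 5: the matrices $T_h$.}
Let $T_h=E_{1,h_1}\cdots E_{q,h_q}$, so that
\[
F_1(z_1)\cdots F_q(z_q)=\sum_hz_1^{h_1}\cdots z_q^{h_q}\,T_h .
\]
Insert the spectral decompositions of $K_1,\ldots,K_{q-1}$ on the left. Every term has exponents $h_i=\kappa_i-\kappa_{i-1}$, where $\kappa_i$ is an eigenvalue of $K_i$, $\kappa_0=0$, and $\kappa_q=K$. So $T_h=0$ outside $\Lambda$. Setting all $z_i=1$ gives $\sum_hT_h=P$.

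Take $|z_i|=2^{-1/2}$ for $i\in u$ and $|z_i|=1$ otherwise. By (\ref{eq:circles}) and (\ref{eq:product}),
\[
\Big\|\sum_he^{\mathrm{i}\langle\theta,h\rangle}2^{-h(u)/2}T_h\Big\|_u\lesssim1\qquad\text{for all }\theta .
\]
Integrating against measures that represent $G_a=G\cap\{h(u)=a\}$ gives $\|T_{G_a}\|_u\lesssim2^{a/2}\phi(G_a)\le2^{a/2}\phi(G)$. Summing over $a\le b$ proves (i).

For (ii), take all $|z_j|=1$, replace the factor $F_i(z_i)$ by $z_i^tE_{i,t}$, and integrate against measures that represent $G$. This gives $\|T_{G\cap\{h_i=t\}}\|\le\phi(G)\|E_{i,t}\|$. It remains to sum (\ref{eq:cauchy}) over $t\le-b$ and over $t\ge\log d_i+b$.\hfill$\Box$

\begin{lemma}\label{lem:flat}
Assume (\ref{eq:cover}). Let $P$ be an orthogonal projection and $K$ an integer with $\max\{k,\rank P\}\le2^K\le2d$. Then $P=\sum_{s\in\cS_0}\sum_{r=0}^{r_*}B_{s,r}$ for real matrices with $B_{s,r}=B_{s,r}P$ and
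\begin{equation}\label{eq:flat}
\|B_{s,r}\|\lesssim\mu_r,\qquad
\|B_{s,r}\|_{\neg s}^2\lesssim\mu_r^22^K\varepsilon_{s,r},\qquad
\|B_{s,r}\|_s^2\lesssim\mu_r^22^Km\varepsilon_{s,r}.
\end{equation}
Moreover, $B_{s,r}\ne0$ implies $2^{-K}\lesssim m\varepsilon_{s,r}^2$.
\end{lemma}

\noindent{\bf Proof}. \emph{Step 1: depths.}
Let $c$ be a positive integer, to be chosen depending only on $p$. For $s\in\cS_0$ put $a_s=\lfloor\log g_s\rfloor-2qc$ and $a'_s=\lfloor\log(g_s/m)\rfloor-2qc$. We use the elements of the disjoint union $\cS_0\sqcup[q]$ as labels, in any fixed order. For $h\in\Lambda$ define the integers
\begin{align*}
\dep_s(h)&=\min\{h(s)-a_s,\ h(\neg s)-a'_s\}&&(s\in\cS_0),\\
\dep_i(h)&=\max\{-h_i,\ h_i-\lceil\log d_i\rceil\}-c&&(i\in[q]).
\end{align*}

Every $h\in\Lambda$ has a label of nonnegative depth. Indeed, suppose that $\dep_i(h)<0$ for all $i\in[q]$. Moving each $h_i$ by at most $c$ brings $h$ into $\prod_i[0,\log d_i]$, with coordinate sum at least $\log k-qc$. Since $1\le k\le d$, we can make the sum equal to $\log k$ within this set, either by lowering coordinates or by raising them by at most $qc$ in total. This gives $\bk\in\mathcal{B}_k$ with $\log k_u\le h(u)+2qc$ for every $u$. By (\ref{eq:cover}), some $s\in\cS_0$ has $k_s\ge g_s$ and $k_{\neg s}\ge g_s/m$. Then $\dep_s(h)\ge0$.

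\emph{Step 2: assignment to the smallest depth.}
For each label $\lambda$ let $D_\lambda=\min\{\dep_\lambda,r_*\}$. Assign $h$ to the label with the \emph{smallest nonnegative} value of $D_\lambda(h)$, breaking ties by the order of the labels. This partitions $\Lambda$ into the sets
\[
G_{\lambda,r}=\{D_\lambda=r\}\cap\bigcap_{\lambda'<\lambda}\{D_{\lambda'}\notin[0,r]\}\cap\bigcap_{\lambda'>\lambda}\{D_{\lambda'}\notin[0,r-1]\},\qquad0\le r\le r_* .
\]
Since $h(\neg s)=K-h(s)$, each depth is a function of a single sum $h(u)$. For $r<r_*$, the set $\{D_\lambda=r\}$ corresponds to at most two values of this sum. The set $\{D_\lambda=r_*\}$ corresponds to at most two intervals. By (\ref{eq:dirichlet}), each set in the intersection above has $\phi\lesssim r+1$. There are at most $2^q+q$ labels, so
\[
\phi(G_{\lambda,r})\lesssim\mu_r,
\]
with a constant that does not depend on $c$.

\emph{Step 3: an approximate splitting.}
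Take $T_h$ from Lemma~\ref{lem:fourier} and let $Y=\sum_{i\in[q]}\sum_rT_{G_{i,r}}$. By part (ii) of that lemma, $\|Y\|\lesssim\sum_{r\ge0}\mu_r2^{-(c+r)/2}$. We fix $c$, depending only on $p$, so that $\|Y\|\le1/2$. Now
\[
P=\sum_{s\in\cS_0}\sum_{r=0}^{r_*}T_{G_{s,r}}+Y .
\]
On $G_{s,r}$ we have $h(\neg s)\le K-a_s-r$ and $h(s)\le K-a'_s-r$. By part (i), $T_{G_{s,r}}$ satisfies the three bounds in (\ref{eq:flat}). If $G_{s,r}$ is nonempty, adding the two inequalities gives $K\ge a_s+a'_s+2r$, and so $2^{-K}\lesssim m\varepsilon_{s,r}^2$.

\emph{Step 4: iteration.}
Put $U_0=P$. Given $U_j$ of rank at most $2^K$, apply Step 3, with the same $K$ and the same sets $G_{\lambda,r}$, to the projection onto the range of $U_j$. Denote the resulting matrices by $T^{(j)}_{G_{s,r}}$ and $Y^{(j)}$, and put $U_{j+1}=Y^{(j)}U_j$. Then
\[
U_j=\sum_{s,r}T^{(j)}_{G_{s,r}}U_j+U_{j+1},\qquad\rank U_{j+1}\le2^K,\qquad\|U_j\|\le2^{-j},\qquad U_j=U_jP .
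\]
Since $\|TU_j\|_u\le2^{-j}\|T\|_u$, the matrices $B_{s,r}=\sum_{j\ge0}T^{(j)}_{G_{s,r}}U_j$ have all the required properties.\hfill$\Box$

\medskip
We can now pass from projections to general covariance matrices.

\medskip\noindent{\bf Proof of Theorem \ref{thm:split}}.
Let $t_*=\lceil\log(d/k)\rceil$ and $\lambda_t=2^{-t}/k$. For $0\le t<t_*$, let $P_t$ be the spectral projection of $\Sigma$ for $(\lambda_t/2,\lambda_t]$, and let $P_{t_*}$ be the one for $[0,\lambda_{t_*}]$. Then
\[
\sum_tP_t=I,\qquad\Sigma\preceq\sum_t\lambda_tP_t,\qquad\sum_t\lambda_t\rank P_t\le2\tr\Sigma+d\lambda_{t_*}\le3 .
\]
Put $K(t)=\lceil\log\max\{k,\rank P_t\}\rceil$ and $w_t=\lambda_t2^{K(t)}$. Since $w_t\le2(2^{-t}+\lambda_t\rank P_t)$, we have $\sum_tw_t\le10$.

Apply Lemma~\ref{lem:flat} to $P_t$ and $K(t)$ to obtain $B^t_{s,r}$, and define $A_{s,r}=\sum_tB^t_{s,r}$. These matrices sum to $I$. As $A_{s,r}P_t=B^t_{s,r}$,
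\[
A_{s,r}A_{s,r}^T=\sum_tB^t_{s,r}(B^t_{s,r})^T,\qquad
\Sigma_{s,r}\preceq\sum_tw_t\,2^{-K(t)}B^t_{s,r}(B^t_{s,r})^T .
\]
The identity gives $\|A_{s,r}\|^2\lesssim(t_*+1)\mu_r^2\lesssim\ell\mu_r^2$. The inequality and (\ref{eq:flat}) give the two bounds on partial traces. They give the bound on $\tr\Sigma_{s,r}$ because $\rank B^t_{s,r}\le2^{K(t)}$. They give the bound on $\|\Sigma_{s,r}\|$ because $2^{-K(t)}\lesssim m\varepsilon_{s,r}^2$ in every nonzero term.\hfill$\Box$

\subsection*{Proof for Theorem \ref{thm:upper}}

We need the following combination of known matrix concentration inequalities.

\begin{lemma}\label{lem:conc}
Let $Z_j$ be finitely many independent real random matrices of a common shape with $md$ entries, such that $\|Z_j\|_F\le\beta$. Let $X=\sum_j\epsilon_jZ_j$ with independent uniform signs, and put
\begin{gather*}
\sigma^2=\max\Big\{\Big\|\sum_j\E Z_jZ_j^T\Big\|,\Big\|\sum_j\E Z_j^TZ_j\Big\|\Big\},\\
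v^2=\Big\|\sum_j\E\vc(Z_j)\vc(Z_j)^T\Big\|,\qquad f^2=\sum_j\E\|Z_j\|_F^2 .
\end{gather*}
Then
\[
\E\|X\|\le C\min\big\{\sigma\sqrt\ell+\beta\ell,\ \ \sigma+v\ell^{3/2}+\beta\ell^2,\ \ \sigma+\sqrt{fv}+\beta\ell^2\big\}.
\]
\end{lemma}

\noindent{\bf Proof}. The first bound is the matrix Bernstein inequality \citep[Theorem 6.1.1]{t15}.

For the second, we apply the sharp matrix concentration theorem of \citet[Section 2.3]{bvh24}, which builds on \citet{bbvh23}, to the symmetric dilation of $X$. The norm of the free model in that theorem is at most $2\sigma$, so it gives
\[
\E\|X\|\le2\sigma+C\big(v^{1/2}\sigma^{1/2}\ell^{3/4}+\beta^{1/3}\sigma^{2/3}\ell^{2/3}+\beta\ell\big).
\]
Young's inequality yields the second bound.

If $v^2\le\beta^2\ell$, the third bound follows from the second. Assume $v^2>\beta^2\ell$, and define $\hat\sigma,\hat v,\hat f$ like $\sigma,v,f$ but without expectations. For fixed $Z_j$, independent standard Gaussians $\zeta_j$, and any $t\ge2$, Theorem 2 of \citet{l06} for arrays of order three states that
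\[
\E_\zeta\Big\|\sum_j\zeta_jZ_j\Big\|\le C\Big(\hat\sigma+\hat v+t^{-1/2}\hat f+t^{1/2}\sup_{\|a\|=\|b\|=1}\Big(\sum_j(a^TZ_jb)^2\Big)^{1/2}\Big).
\]
The supremum is at most $\hat v$, and $\E_\epsilon\|X\|$ is at most $\sqrt{\pi/2}$ times the left-hand side. The matrix Chernoff inequality \citep[Theorem 5.1.1]{t15} states that $\E\|\sum_jY_j\|\le C(\|\sum_j\E Y_j\|+\beta^2\ln D)$ for independent $D\times D$ matrices with $0\preceq Y_j\preceq\beta^2I$. It gives
\[
\E\hat\sigma\le C(\sigma+\beta\sqrt\ell),\qquad\E\hat v\le C(v+\beta\sqrt\ell)\le2Cv .
\]
Also $\E\hat f\le f$ and $v\le f$. Choosing $t=2f/v$ proves the third bound.\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:upper}}.
Put $N=mn/\ell^6$ and $\Gamma=\Gamma_\ba(N)$. For $\alpha_s>0$ let $g_s=\Gamma^2/(|\cS|\alpha_s)^2$, and let
\[
\cS_0=\{s:\alpha_s>0,\ g_s\le N\}.
\]
For each box, some summand in (\ref{eq:gamma}) is at least $\Gamma/|\cS|$, which means $\min\{R_s(\bk),N\}\ge g_s$. So (\ref{eq:cover}) holds.

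Apply Theorem~\ref{thm:split} to $\Sigma^i=\E[x^i_1(x^i_1)^T]$ for each task $i$, obtaining deterministic matrices $A^i_{s,r}$ and $\Sigma^i_{s,r}$. Then
\[
\M=\sum_{s\in\cS_0}\sum_{r=0}^{r_*}\M^{s,r},\qquad\M^{s,r}=\sum_{i,j}\epsilon^i_j\,(A^i_{s,r}x^i_j)\otimes e_i .
\]
Fix $(s,r)$ and consider Lemma~\ref{lem:conc} for $Z_{ij}=((A^i_{s,r}x^i_j)\otimes e_i)_{\{s\}}$. Different tasks occupy disjoint columns. Therefore
\begin{gather*}
\sigma^2\le n\max\Big\{\sum_i\|\tr_{\neg s}\Sigma^i_{s,r}\|,\ \max_i\|\tr_s\Sigma^i_{s,r}\|\Big\}\lesssim\mu_r^2\,mn\,\varepsilon_{s,r},\\
v^2=n\max_i\|\Sigma^i_{s,r}\|\lesssim\mu_r^2\,mn\,\varepsilon_{s,r}^2,\qquad
f^2=n\sum_i\tr\Sigma^i_{s,r}\lesssim\mu_r^2\,mn,
\end{gather*}
and we may take $\beta\lesssim\mu_r\sqrt\ell$. The third bound of the lemma gives
\[
\E\|\M^{s,r}_{\{s\}}\|\lesssim\mu_r2^{-r/2}\sqrt{mn/g_s}+\mu_r\ell^{5/2}.
\]
We have $\sum_r\mu_r2^{-r/2}\lesssim1$. We also have $\sum_{r\le r_*}\mu_r\lesssim\sqrt\ell$, because $r_*=\lceil\ln(e\ell)\rceil$. Finally, $\ell^3=\sqrt{mn/N}\le\sqrt{mn/g_s}$ for $s\in\cS_0$. Hence $\sum_r\E\|\M^{s,r}_{\{s\}}\|\lesssim\sqrt{mn/g_s}$.

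Since $\|\W\|_\ba\ge\alpha_s\|\W_{\{s\}}\|_*$, every tensor $\mathcal{Y}$ satisfies $\|\mathcal{Y}\|_\ba^\star\le\|\mathcal{Y}_{\{s\}}\|/\alpha_s$. So
\[
\Rad_\ba\le\sum_{s\in\cS_0}\frac1{\alpha_s}\sum_r\E\|\M^{s,r}_{\{s\}}\|\lesssim\sum_{s\in\cS_0}\frac{\sqrt{mn}}{\alpha_s\sqrt{g_s}}\lesssim\frac{\sqrt{mn}}\Gamma .
\]
The remaining statements follow from (\ref{eq:standard}).\hfill$\Box$

\subsection*{Proof for Theorem \ref{thm:lower}}

{\bf Proof}. We use the following estimate. If $S$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables with $\E S^2=\tau>0$, then $\E S^4\le\tau+3\tau^2$. By H\"older's inequality,
\begin{equation}\label{eq:moment}
\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac12\min\{\tau,\sqrt\tau\}.
\end{equation}

Let $\bk$ attain $\Gamma=\Gamma_\ba(mn)$. Put $B=\prod_i[\lceil k_i\rceil]$ and $k'=|B|$, so that $k\le k'\le2^qk$. Let $x$ be uniform on the basis tensors $e_a$, $a\in B$. This distribution satisfies (A).

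Put $\nu=\min\{n,k\}$ and $U=2^q\sqrt{m\nu}\,\Gamma$. Consider a $\{0,\pm1\}$-valued tensor $\mathcal{Y}$ supported on $B\times[m]$ with at most $2^qm\nu$ nonzero entries. Its $s$-flattening has rank at most $2^q\min\{R_s(\bk),mn\}$. The trace norm is at most the Frobenius norm times the square root of the rank, so
\begin{equation}\label{eq:witness}
\|\mathcal{Y}\|_\ba\le U .
\end{equation}

(a) The entrywise sign of $\M$ has at most $m\min\{n,k'\}$ nonzero entries, so it satisfies (\ref{eq:witness}). Let $\|\M\|_1$ be the sum of the absolute values of the entries. By (\ref{eq:moment}) with $\tau=n/k'$, we have $\E\|\M\|_1\ge\frac12m\sqrt{n\nu}$. Thus $\Rad_\ba\ge\E\|\M\|_1/U\ge2^{-p}\sqrt{mn}/\Gamma$.

(b) Put $w=\min\{1/(2\rho),\gamma/U\}$, and let $\psi$ clip a real number to $[-w,w]$. For a prediction $t$ and a label $y=\pm1$, take the loss $\frac12-\rho y\psi(t)$. It is $\rho$-Lipschitz and has values in $[0,1]$. Note that $\rho w\sqrt{\nu/n}\gtrsim\Psi$.

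Let the labels be uniform signs independent of the inputs, so that $L\equiv1/2$. Form $\M$ with the labels as its signs. The tensor $w\sign(\M)$ is feasible by (\ref{eq:witness}), and its empirical loss is $\frac12-\rho w\|\M\|_1/(mn)$. Hence
\[
\E[L(\hat\W)-\hat L(\hat\W)]\ge\frac{\rho w}2\sqrt{\frac\nu n}\gtrsim\Psi .
\]

(c) We use Assouad's method with the same loss. Here $\nu=k$. Let $\eta=\frac13\sqrt{k/n}$. For $\xi\in\{\pm1\}^{B\times[m]}$, let the label of task $i$ at $e_a$ have mean $\eta\xi_{a,i}$. The tensor $w\xi$ is feasible by (\ref{eq:witness}). So arbitrary predictors $\hat f_1,\ldots,\hat f_m$ have excess risk at least
\[
\frac{\rho\eta}{mk'}\sum_{a,i}\big(w-\xi_{a,i}\psi(\hat f_i(e_a))\big).
\]
If two sign arrays differ in one entry, the Kullback--Leibler divergence between their sample distributions is
\[
\frac n{k'}\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}{k'}\le\frac13 .
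\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\xi$, this gives $\E[\xi_{a,i}\psi(\hat f_i(e_a))]\le w/2$ for every algorithm. So for some $\xi$ the expected excess risk is at least $\rho\eta w/2\gtrsim\Psi$.\hfill$\Box$

\subsection*{Proof for Theorem \ref{thm:strong}}

{\bf Proof}. Apply Lemma~\ref{lem:conc} to $Z_{ij}=(x^i_j\otimes e_i)_{\{s\}}$, with $\beta=1$ and $v^2\le n/k$. By (B), $\|\sum\E Z_{ij}Z_{ij}^T\|\le mn/k$. For $s\ne[q]$, applying (B) to $\neg s$ gives $\|\sum\E Z_{ij}^TZ_{ij}\|\le n/k$. For $s=[q]$, this norm is $n\max_i\E\|x^i_1\|^2\le n\min\{k,d_{\min}\}/k$. So $\sigma\le\sigma_s$, and the first two bounds of the lemma give $\E\|\M_{\{s\}}\|\le Cb_s$.

If $\M\ne0$, then $\langle\W,\M\rangle/\|\M_{\{s\}}\|\le\|\W_{\{s\}}\|_*$ for every $s$. Averaging with weights $\alpha_s$ gives
\[
\|\M\|_\ba^\star\le\Big(\sum_s\frac{\alpha_s}{\|\M_{\{s\}}\|}\Big)^{-1}.
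\]
The weighted harmonic mean, extended continuously to zero arguments, is concave and nondecreasing. Jensen's inequality proves the upper bound. If $n\ge k$ and $m\ge\ell^4$, then $b_s\le3\sigma_s$.

For the lower bound, let $D=\min\{\lfloor k\rfloor,d_{\min}\}$. Let $x=e_a\otimes\cdots\otimes e_a$ with probability $1/k$ for each $a\in[D]$, and let $x=0$ otherwise. Then (B) holds. For $n\ge k$, (\ref{eq:moment}) gives $\E\|\M\|_1\ge M_0$, where $M_0=\frac12mD\sqrt{n/k}$.

The tensor $\sign(\M)$ has Frobenius norm at most $\sqrt{mD}$. Its flattenings have rank at most $D$, and at most $\min\{m,D\}$ for $s=[q]$. Since $D\ge\frac12\min\{k,d_{\min}\}$, it follows that $\|\sign(\M)_{\{s\}}\|_*\le3M_0/\sigma_s$ for every $s$. Therefore $\Rad_\ba\ge\frac13(\sum_s\alpha_s/\sigma_s)^{-1}$.\hfill$\Box$

\subsection*{Proof for Corollary \ref{cor:compare}}

{\bf Proof}. In both parts the sample size is large enough for (\ref{eq:sharp}).

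(a) Write $k_i=b^{h_i}$ with $h\in[0,1]^4$ and $\sum_ih_i=2$. For equal weights on a family $\mathcal{F}\subseteq\cS$, formula (\ref{eq:sharp}) is of order $\sqrt n\,b^{-\chi/2}$, where
\[
\chi=\min_h\max_{s\in\mathcal{F}}\min\{h(s),2-h(s)\}.
\]
\begin{itemize}
\item For a single $s$, one of $s$ and $\neg s$ contains two axes. Setting $h_i=1$ on these axes gives $\chi=0$.
\item For the Tucker trace norm, $\max_ih_i\in[\frac12,1]$, so $\chi\ge\frac12$. The point $(\frac12,\frac12,\frac12,\frac12)$ gives equality.
\item For the TT trace norm, the partial sums rise from $0$ to $2$ in steps of at most $1$, so one of them lies in $[\frac12,\frac32]$ and $\chi\ge\frac12$. The point $(\frac12,1,\frac12,0)$ gives equality.
\item For $\mathcal{F}=\cS$, either some $h_i$ lies in $[\frac23,1]$, or all steps are below $\frac23$ and a partial sum lies in $[\frac23,\frac43]$. So $\chi\ge\frac23$, and the point $(\frac23,\frac23,\frac23,0)$ gives equality.
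\end{itemize}

For the last statement, choose one of the six pairs of axes uniformly. Let $x$ be a basis tensor whose indices are independent and uniform on this pair and equal to $1$ elsewhere. This is a mixture of distributions satisfying (A), so it satisfies (A). Given $s$, fix a pair contained in $s$ or in $\neg s$, and let $Y$ be the restriction of the slice $\M_1$ to the corresponding $b^2$ coordinates. These entries lie in one column or one row of $\M_{\{s\}}$. Since $\E\|Y\|^2\ge n/6$ and $\E\|Y\|^4\le3n^2$, H\"older's inequality gives $\E\|\M_{\{s\}}\|\ge\E\|Y\|\gtrsim\sqrt n$.

(b) For any $s$, the product of the axis lengths in $s$ or in $\neg s$ is at least $\sqrt d\ge k$. Placing all the volume on that side gives a box with $R_s(\bk)\le m$, which proves the first claim.

For the second, let $t=\sqrt{mk/d_{\max}}$, which lies in $[1,k]$. In any box, the first $i\ge1$ with $k_{[i]}\ge t$ has $k_{[i]}\le td_{\max}$, and hence $R_{[i]}(\bk)\ge t$. So for equal weights the denominator in (\ref{eq:sharp}) is at least $\sqrt t/|\cS|$.\hfill$\Box$

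\subsection*{Proof for Corollary \ref{cor:learned}}

{\bf Proof}. Put $N=mn/\ell^6$. Given $\ba$, replace each weight below $1/(2|\cS|\sqrt k)$ by zero, and round each remaining weight down to a power of two. Call the result $\ba'$.

For any box, the numbers $\sqrt{\min\{R_s(\bk),N\}}$ are within a factor $\sqrt k$ of one another. So the discarded weights contribute at most half of the sum in (\ref{eq:gamma}), and $\Gamma_{\ba'}(N)\ge\Gamma_\ba(N)/4$. Also $\|\W\|_{\ba'}\le\|\W\|_\ba$.

Theorem~\ref{thm:upper} applies to $\ba'$, because its statement is unchanged when the weights and $\gamma$ are multiplied by the same number. There are at most $(3+\log(2|\cS|\sqrt k))^{|\cS|}$ possible vectors $\ba'$, and the logarithm of this number is $\lesssim\ln\ln(3k)$. A union bound over them completes the proof.\hfill$\Box$

\end{document}
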